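# On the Exact Worst-Case Rate of Truncated Block Successive Overrelaxation for Red-Black Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block successive overrelaxation method studied by Cottle and Pang keeps its iterates feasible by cutting the relaxation parameter $\omega^*$ back toward 1, block by block. This paper determines the cost of that truncation for solvable, symmetric, positive semi-definite linear complementarity problems whose blocks are in red-black order. Let $1<\omega^*<2$ and $\beta=\sqrt{\omega^*(2-\omega^*)}$. Over problems of all sizes, the worst-case objective error after $k$ sweeps, relative to the squared initial distance in the block diagonal seminorm, has exact order $k^{-\beta}$. The distance to a solution can grow by a factor of exact order $k^{(1-\beta)/2}$. Both orders are attained by positive definite problems. On the same class, block Gauss-Seidel and a projected form of overrelaxation have error $O(1/k)$. The analysis also gives the exact exponent $2\sqrt\kappa/(1+\kappa)$ for the proximal point method on convex functions when the metric varies freely between $\kappa^{-1}I$ and $I$.

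**Key Words:** Block successive overrelaxation, linear complementarity problem, worst-case rate, level sets, variable metric.

## 1. Introduction

This work starts from a difficulty met by Cottle and Pang [5] in applying the block successive overrelaxation (BSOR) method of Cottle, Golub and Sacher [4]. When the level sets of the objective are unbounded, descent alone does not confine the iterates. Cottle and Pang confined them by adding reduction steps. We ask the quantitative question behind that device. How far can BSOR move away from a solution, and what rate can be guaranteed when only the initial distance to a solution is known?

The problem is to find $y\in R^N$ with
$$q+My\ge0,\qquad y\ge0,\qquad y'(q+My)=0,\tag{1}$$
where $y$ is partitioned into blocks $y_1,\dots,y_m$. In Sections 2–4 we assume:

(A1) $M$ is symmetric and positive semi-definite;

(A2) problem (1) has a solution $y^*$;

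(A3) each block is red or black, the red blocks come first, and $M_{il}=0$ for distinct blocks $i,l$ of the same color.

*Remarks.* No Slater condition is imposed, and the $M_{ii}$ may be singular. Assumption (A3) holds for every block tridiagonal matrix when the odd blocks are listed first.

Under (A1), the solutions of (1) are the minimizers of $\psi(y)=q'y+\frac12y'My$ on $y\ge0$. Let $D$ be the block diagonal part of $M$, and put $\|y\|_D^2=y'Dy$. Like the method itself, this seminorm is unaffected by a rescaling of the variables.

BSOR relaxes each block by a factor in $[1,\omega^*]$ that preserves feasibility. We show that, for $k\ge1$,
$$\psi(y^k)-\psi(y^*)\le Ck^{-\beta}\|y^0-y^*\|_D^2,\qquad \|y^k-y^*\|_D^2\le Ck^{1-\beta}\|y^0-y^*\|_D^2,\tag{2}$$
where $C$ depends only on $\omega^*$ and
$$\beta=\sqrt{\omega^*(2-\omega^*)}.\tag{3}$$
For $1<\omega^*<2$, both bounds are attained up to constants by the rule of [4], which takes the largest feasible factor. The examples grow with $k$. They are positive definite, so the reductions of [5] have no effect on them. Thus every $\omega^*>1$ is polynomially worse than $\omega^*=1$ in the worst case. For $\omega^*=1.9$ the exponent falls from 1 to about $0.436$.

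Luo and Tseng [13, 14] proved that regular splitting methods converge, and do so linearly, without bounded level sets. Their constants depend on the problem. The $O(1/k)$ bounds for block descent in [1, 8] involve the radius of a level set. Bounds in terms of the initial distance are known for two-block Gauss-Seidel [2], for symmetric sweeps with one nonsmooth block [12], and for cyclic projections onto subspaces [15]. Kamri et al. [9] compute such bounds numerically for smooth block descent. We know of no earlier bound of this kind for truncated overrelaxation, and of no earlier example in which it lowers the exponent.

## 2. Preliminary discussion

Fix $1\le\omega^*<2$. A *truncated sweep* treats $i=1,\dots,m$ in turn. It finds a minimizer $\hat y_i\ge0$ of $\psi$ in the $i$-th block, with the other blocks at their latest values, and sets
$$y_i^+=y_i+\omega_i(\hat y_i-y_i),\qquad 1\le\omega_i\le\omega^*,\qquad y_i^+\ge0.$$
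This is the relaxation map of [5]. The *maximal rule* takes the largest admissible $\omega_i$.

For comparison, a *projected sweep* lets $y_i^+$ minimize, over $x\ge0$,
$$\psi(\dots,x,\dots)+\tfrac12(1/\omega^*-1)(x-y_i)'M_{ii}(x-y_i).$$
This is the standard splitting whose subproblems have the matrices $M_{ii}/\omega^*$.

Write $M=D+L+L'$ with $L$ strictly block lower triangular, and put $d=y^+-y$. Let $\Omega$ be the diagonal matrix with blocks $\omega_iI$. For a projected sweep, let $\Omega=\omega^*I$.

**Proposition 2.1.** *For either kind of sweep, the vector $\hat v=q+My+(L+\Omega^{-1}D)d$ satisfies*
$$\hat v'(x-y^+)\ge0\quad\text{for all }x\ge0.\tag{4}$$

*Proof.* For a projected sweep, (4) collects the optimality conditions of the subproblems. For a truncated sweep, these conditions read $\hat v_i'(x_i-\hat y_i)\ge0$ for $x_i\ge0$. In particular,
$$\hat v_i'(\hat y_i-y_i^+)=(\omega_i-1)\,\hat v_i'(y_i-\hat y_i)\ge0.$$
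Adding the two inequalities and summing over $i$ gives (4). □

Put $H=\Omega^{-1}-\frac12I$. This matrix commutes with $D$, and its eigenvalues lie between $h_0=1/\omega^*-\frac12$ and $\frac12$. Let $J$ be the diagonal matrix equal to $I$ on the red blocks and $-I$ on the black ones. For $y\ge0$ define
$$z=y-y^*,\qquad E=\psi(y)-\psi(y^*),\qquad r=\|z\|_D,\qquad \pi=\tfrac14z'JMz.$$
A superscript $+$ denotes the same quantities at $y^+$.

**Proposition 2.2.** *For either kind of sweep,*
$$E^+\le E-d'HDd,\tag{5}$$
$$E^+\le-(z^+)'HDd+\pi^+-\pi+2\sqrt E\,\|d\|_D,\qquad |\pi|\le\sqrt E\,r,\tag{6}$$
$$r^+\le2r/h_0,\qquad E^+\le4r^2/h_0.\tag{7}$$

*Proof.* By (A3), $MJ-JM=2(L-L')$. Hence
$$B:=L+\Omega^{-1}D=\tfrac12M+HD+S,\qquad S=\tfrac14(MJ-JM)=-S'.$$
Taking $x=y$ in (4) gives (5).

Also by (A3), $2D-M=JMJ$, which is positive semi-definite. With $v^*=q+My^*$ we have $E=z'v^*+\frac12z'Mz\ge\frac12z'Mz$. Therefore
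$$|z'Mx|\le2\sqrt E\,\|x\|_D\quad\text{for all }x.\tag{8}$$
By (5), the same bound holds with $z^+$ in place of $z$. Since $\|Jx\|_D=\|x\|_D$, (8) gives the bound on $\pi$.

Convexity and (4) with $x=y^*$ yield
$$E^+\le(z^+)'(\hat v+Md-Bd)\le(z^+)'(\tfrac12M-HD-S)d.$$
Direct expansion shows that
$$-(z^+)'Sd=\pi^+-\pi-\tfrac14(z+z^+)'MJd.$$
Thus (6) follows from (8).

Finally, $\hat v=v^*+Bz^+-(B-M)z$. So $\hat v'z^+\le0$ implies
$$E^++h_0(r^+)^2\le(z^+)'\big((\Omega^{-1}-I)D-L'\big)z\le2r^+r.$$
Here we used $|x'L'z|\le\|x\|_D\|z\|_D$, a consequence of (A1) and (A3). This proves (7). □

## 3. The upper bound

The next lemma uses the quantity $kE_k+\mu r_k^2$, familiar from the proximal point method [7]. For a fixed metric and suitable $\mu$, that quantity does not increase. Here it may grow, and we bound the growth. A similar balance between a growing norm and a decaying error appears in the analysis of greedy approximation [6].

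**Lemma 3.1.** *Let $0<h_0\le h_1$ and $K>0$. Let $z_k$ be vectors, $E_k\ge0$ and $\pi_k$ numbers, and $H_k$ symmetric matrices with eigenvalues in $[h_0,h_1]$. Put $r_k=\|z_k\|$ and $d_k=z_{k+1}-z_k$. Suppose that, for all $k\ge1$,*

(1°) $E_{k+1}\le E_k-d_k'H_kd_k$;

(2°) $E_{k+1}\le-z_{k+1}'H_kd_k+\pi_{k+1}-\pi_k+K\sqrt{E_k}\,\|d_k\|$ *and* $|\pi_k|\le K\sqrt{E_k}\,r_k$;

(3°) $E_k+r_k^2\le Kr_{k-1}^2$.

*Then $kE_k+r_k^2\le Ck^{1-\alpha}r_0^2$ for $k\ge1$, where $\alpha=2\sqrt{h_0h_1}/(h_0+h_1)$ and $C$ depends only on $h_0,h_1,K$.*

*Proof.* Put $\mu=h_0h_1/(h_0+h_1)$. For $h\in[h_0,h_1]$,
$$(2\mu-\alpha h)^2-4\mu(1-\alpha)h=\alpha^2(h-h_0)(h-h_1)\le0.$$
Completing squares in an eigenbasis of $H_k$ therefore gives
$$z'(2\mu I-\alpha H_k)d-k\,d'H_kd\le\mu(1-\alpha)\|z\|^2/k\quad\text{for all }z,d.\tag{9}$$

By (1°),
$$\sqrt{E_k}\,\|d_k\|\le k^{-1/2}E_k+k^{1/2}(E_k-E_{k+1})/h_0.$$
Hence, with $P_k=Kk^{1/2}E_k/h_0-\pi_k$, condition (2°) implies
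$$E_{k+1}\le-z_{k+1}'H_kd_k+P_k-P_{k+1}+Ck^{-1/2}E_k.\tag{10}$$

Let $U_k=kE_k+\mu r_k^2$. Then $|P_k|\le Ck^{-1/2}U_k$, and by (1°),
$$U_{k+1}-U_k\le-k\,d_k'H_kd_k+2\mu z_{k+1}'d_k+\alpha E_{k+1}+(1-\alpha)E_{k+1}.$$
Apply (10) to the term $\alpha E_{k+1}$, and then use (9). For $V_k=U_k+\alpha P_k$ the result is
$$V_{k+1}-V_k\le(1-\alpha)U_{k+1}/k+Ck^{-3/2}U_k.$$
Since $V_k=(1+O(k^{-1/2}))U_k$, there is a $k_0$, depending only on $h_0,h_1,K$, such that for $k\ge k_0$,
$$\tfrac12U_k\le V_k\le2U_k,\qquad V_{k+1}\le\big(1+(1-\alpha)/k+Ck^{-3/2}\big)V_k.$$
Multiplying these inequalities gives $U_k\le Ck^{1-\alpha}U_{k_0}$. By (3°), $U_k\le Cr_0^2$ for $1\le k\le k_0$. □

**Theorem 3.1.** *Assume (A1)–(A3), and let $1\le\omega^*<2$ and $y^0\ge0$. Every sequence generated by truncated sweeps satisfies (2), with $\beta$ given by (3) and $C$ depending only on $\omega^*$. Every sequence generated by projected sweeps satisfies (2) with $\beta$ replaced by 1.*

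*Proof.* By Proposition 2.2, Lemma 3.1 applies to $z_k=D^{1/2}(y^k-y^*)$. For truncated sweeps take $h_1=\frac12$, which gives $\alpha=\beta$. For projected sweeps take $h_1=h_0$, which gives $\alpha=1$. □

*Remarks.* The reductions defined in [5, Section 3] subtract multiples of a vector $x$ with $M_{ii}x_i=0$ and $q_i'x_i=0$ for every $i$. Applied to a subproblem solution, they produce another solution. Applied between sweeps, they leave $E$, $D^{1/2}z$ and $\pi$ unchanged. Theorem 3.1 therefore covers the Reduced BSOR Algorithm as defined there. It does not cover reductions along a null vector of $M$ with $Dx\ne0$.

For blocks of size one with $M_{ii}>0$, the maximal rule coincides with the projected sweep. The loss shown next therefore requires larger blocks.

## 4. Exactness of the bound

**Theorem 4.1.** *Let $1<\omega^*<2$. There is a $c>0$, depending only on $\omega^*$, with the following property. For every $k\ge1$ there exist a problem satisfying (A1)–(A3), with $M$ positive definite, and a nonnegative $y^0\ne y^*$ for which the maximal rule gives*
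$$\psi(y^k)-\psi(y^*)\ge ck^{-\beta}\|y^0-y^*\|_D^2,\qquad \|y^k-y^*\|_D^2\ge ck^{1-\beta}\|y^0-y^*\|_D^2.$$

We prescribe the trajectory first and then construct the problem. The $j$-th coordinate of the trajectory rises with factor $\omega^*$ until about time $j$, and afterwards falls with factor 1. Three lemmas show that a convex quadratic program can produce this motion.

In this section, positive constants $c,C$ and the symbols $O,o$ depend only on $\omega^*$. The latter refer to $n\to\infty$ and are uniform in $j$. Put
$$\gamma=\frac{1-\beta}2,\qquad p=\frac{\omega^*-1}2,\qquad \kappa=\frac{\omega^*}{2-\omega^*},\qquad \Lambda=\kappa^{-1/2}.$$
Then
$$0<\gamma<p<\tfrac12,\qquad p^2=\gamma(1-\gamma),\qquad p^2-\gamma^2=\gamma\beta,\qquad \frac{p+\gamma}{p-\gamma}=\sqrt\kappa.$$
Let $\chi(s)=\min\{s,s/\omega^*\}$ and $\phi(s)=2\chi(s)-s=\min\{s,s/\kappa\}$. The last identity above gives
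$$-\phi(\gamma+\rho)=\Lambda(\gamma-\rho)\quad\text{for }\rho=\pm p.\tag{11}$$

Fix a smooth convex function $\sigma$ with $\sigma(x)=|x|$ for $|x|\ge1$. For integers $j\ge1$ and real $t>0$, put $x=\log(j/t)$ and
$$b_j(t)=\Big(\frac{1+j^{-p/2}}j\Big)^{1/2}t^\gamma e^{-p|x|},\qquad a_j(t)=\Big(\frac{1+j^{-p/2}}j\Big)^{1/2}t^\gamma e^{-p\,\sigma(\sqrt j\,x)/\sqrt j}.$$
Thus $a_j$ is $b_j$ with its peak rounded, and $e^{-p/\sqrt j}\,b_j\le a_j\le b_j$. Moreover,
$$\dot a_j(t)=(\gamma+\rho_j(t))\,a_j(t)/t,\qquad \rho_j(t)=p\,\sigma'(\sqrt j\,x).\tag{12}$$
The function $\rho_j$ is nonincreasing and passes from $p$ to $-p$. Hence $a_j$ first rises and then falls.

Let $\eta_j=j^{-p}$, and let $\Delta$ denote the forward difference in $n$. Define vectors $a^n,g^n\in\ell^2$ by
$$a_j^n=a_j(n),\qquad g_j^n=a_j^{n+1}-a_j^n-(1+\eta_j)\,\chi(a_j^{n+2}-a_j^n).\tag{13}$$
Finally, let $W_n=\{j:|j-n|\le2\sqrt n\}$.

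**Lemma 4.1.** (a) *If $j\notin W_n$ and $\rho=p\,\mathrm{sgn}(j-n)$, then*
$$g_j^n=\big(\Lambda(\gamma-\rho)+O(\eta_j+1/n)\big)\,b_j(n)/n,$$
$$\Delta g_j^n=\big(\Lambda(\gamma-\rho)(\gamma+\rho-1)+O(\eta_j+1/n)\big)\,b_j(n)/n^2.$$
(b) *If $j\in W_n$, then $g_j^n=O(n^{\gamma-3/2})$ and*
$$\Delta g_j^n=n^{\gamma-3/2}\big(\delta_j^n+o(n^{-1/2})\big),$$
*where $0\le\delta_j^n=O(n^{-1/2})$ and $\sum_{j\in W_n}\delta_j^n\to2p\Lambda$.*

*Proof.* With $s_n=\frac12(a_j^{n+2}-a_j^n)$, formula (13) becomes
$$g_j^n=-\phi(s_n)-2\eta_j\chi(s_n)-\tfrac12\Delta^2a_j^n.\tag{14}$$

Let $n$ be large and $t\in[n-1,n+3]$. If $j\notin W_n$, then $\sqrt j\,|\log(j/t)|\ge1$. On this interval $a_j(t)=b_j(t)$ is therefore a multiple of $t^{\gamma+\rho}$. Its increments have one sign, so $\phi$ and $\chi$ act linearly on them. Part (a) follows from (11), (14) and Taylor's formula.

If $j\in W_n$, then $a_j(t)/t=(1+o(1))n^{\gamma-3/2}$, and the derivative of this quotient is $O(n^{\gamma-5/2})$. Also $\dot\rho_j=O(n^{-1/2})$ and $\ddot\rho_j=O(n^{-1})$. By (12), the first three derivatives of $a_j$ are $O(n^{\gamma-3/2})$, $O(n^{\gamma-2})$ and $O(n^{\gamma-5/2})$. This bounds $g_j^n$, and shows that the differences of the last two terms of (14) are $o(n^{\gamma-2})$.

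Further, $s_n=\dot a_j(n+1)+O(n^{\gamma-5/2})$. Since $\phi$ is increasing, Lipschitz and positively homogeneous, the formula in (b) holds with
$$\delta_j^n=\phi(\gamma+\rho_j(n+1))-\phi(\gamma+\rho_j(n+2)),$$
which is nonnegative and $O(n^{-1/2})$. On $W_n$, the definition of $\rho_j$ gives $\rho_j(n+2)=\rho_{j-1}(n+1)+O(1/n)$. So, up to $O(n^{-1/2})$, the sum of the $\delta_j^n$ telescopes to $\phi(\gamma+p)-\phi(\gamma-p)=2p\Lambda$. □

Put $|g|_*^2=\sum_jg_j^2/\eta_j$. The inequalities in the next lemma are a weighted form of the smooth convex interpolation conditions of Taylor, Hendrickx and Glineur [16]. We adjoin an index $\infty$, with $a^\infty=g^\infty=0$ and $\theta_\infty=0$.

**Lemma 4.2.** *There exist $n_0$ and numbers $\theta_n\ge cn^{-\beta}$, $n\ge n_0$, such that*
$$G(l,n):=\theta_l-\theta_n-\langle g^n,a^l-a^n\rangle>\tfrac12|g^l-g^n|_*^2\tag{15}$$
*for all distinct $l,n\in\{n_0,n_0+1,\dots\}\cup\{\infty\}$.*

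*Proof.* Comparison of sums with integrals gives
$$\sum_{j>n}b_j(n)^2=n^{2\gamma}\Big(\frac1{2p}+\frac{2n^{-p/2}}{5p}+O(n^{-p})\Big),\qquad \sum_{j\le n}b_j(n)^2=n^{2\gamma}\Big(\frac1{2p}+\frac{2n^{-p/2}}{3p}+O(n^{-p})\Big),\tag{16}$$
and $\sum_jj^{\pm p}b_j(n)^2=O(n^{2\gamma\pm p})$. The indices in $W_n$ contribute $O(n^{2\gamma-1/2})$ to (16). Hence Lemma 4.1 and $p<\frac12$ yield
$$\|a^n\|=O(n^\gamma),\qquad \|g^n\|=O(n^{\gamma-1}),\qquad |g^n|_*^2=O(n^{-\beta-1+p}),\tag{17}$$
$$|\Delta g^n|_*^2=O(n^{2\gamma-7/2+p})=o(n^{2\gamma-3}).\tag{18}$$

For all $j$ we have $\Delta a_j^n=O(b_j(n)/n)$. Off $W_n$ we have $\Delta a_j^n=(\gamma+\rho+O(1/n))b_j(n)/n$. With $\bar g^n=\frac12(g^n+g^{n+1})$, Lemma 4.1 and (16) therefore give
$$\langle g^n,a^n\rangle=\Lambda n^{-\beta}\Big(\frac\gamma p+\Big(\frac{16\gamma}{15p}+\frac4{15}\Big)n^{-p/2}+O(n^{-p})\Big),$$
$$-\langle\bar g^n,\Delta a^n\rangle=\Lambda\beta n^{-\beta-1}\Big(\frac\gamma p+\frac{16\gamma}{15p}n^{-p/2}+O(n^{-p})\Big).$$
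Define $\theta_n=-\sum_{i\ge n}\langle\bar g^i,\Delta a^i\rangle$. Summation gives
$$\theta_n=\Lambda n^{-\beta}\Big(\frac\gamma p+\frac\beta{\beta+p/2}\cdot\frac{16\gamma}{15p}\,n^{-p/2}+O(n^{-p})\Big).$$
For large $n$, it follows that
$$\theta_n\ge cn^{-\beta},\qquad \langle g^n,a^n\rangle-\theta_n\ge cn^{-\beta-p/2}.\tag{19}$$
Since $1-p>p/2$, (17) and (19) prove (15) when one index is $\infty$. For finite $l,n$, both large, put $\tau=\log(l/n)$ and distinguish three cases.

*Case 1: $|\tau|$ is small.* Let $i,s\to\infty$ with $s/i\to1$, and consider $i^{3-2\gamma}\langle\Delta g^i,\Delta a^s\rangle$. The terms with $j\notin W_i$ form a Riemann sum in $x=\log(j/i)$, dominated by a multiple of $e^{-2p|x|}$. With $\rho=p\,\mathrm{sgn}\,x$, their sum tends to
$$\Lambda\int_{-\infty}^\infty(\gamma-\rho)(\gamma+\rho-1)(\gamma+\rho)e^{-2p|x|}dx=\frac{\Lambda p(p^2-\gamma^2)}\gamma.$$
For $j\in W_i$, (12) shows that $i^{3/2-\gamma}\Delta a_j^s$ is bounded and at least $\gamma-p-o(1)$. By Lemma 4.1(b), these terms contribute at least $-2p\Lambda(p-\gamma)-o(1)$. The lower limit of the whole sum is thus at least $\Lambda p(p-\gamma)^2/\gamma>0$.

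Consequently there is a $\tau_0>0$ such that
$$\langle\Delta g^i,\Delta a^s\rangle\ge ci^{2\gamma-3}\quad\text{for large }i,s\text{ with }|\log(s/i)|\le\tau_0.$$
Now
$$G(l,n)=\sum_{s=n}^{l-1}\langle\bar g^s-g^n,\Delta a^s\rangle\ \ (l>n),\qquad G(l,n)=\sum_{s=l}^{n-1}\langle g^n-\bar g^s,\Delta a^s\rangle\ \ (l<n).$$
Each is a nonnegative combination of terms $\langle\Delta g^i,\Delta a^s\rangle$, with $i,s$ between $l$ and $n$, of total weight $\frac12(l-n)^2$. For $|\tau|\le\tau_0$ we obtain $G(l,n)\ge c(l-n)^2n^{2\gamma-3}$. By (18), the right side of (15) is $(l-n)^2o(n^{2\gamma-3})$. So (15) holds.

*Case 2: $|\tau|$ is large.* By (19),
$$G(l,n)\ge cl^{-\beta}+cn^{-\beta-p/2}-\langle g^n,a^l\rangle.\tag{20}$$
If $l<n$, then $|\langle g^n,a^l\rangle|\le Cl^{-\beta}(l/n)^{1-\gamma}$. Once $l/n$ is below a suitable constant, (17) and (20) give (15).

If $l>2n$, Lemma 4.1 gives $g_j^n\le-cb_j(n)/n$ for $j\ge2n$, and $|g_j^n|\le Cb_j(n)/n$ for all $j$. Sum separately over $j<2n$ and $2n\le j\le l$, and drop the remaining terms, which are negative. This gives
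$$\langle g^n,a^l\rangle\le n^{\gamma-1}l^\gamma(n/l)^p\Big(C-c\log\frac l{2n}\Big).$$
The right side is negative once $l/n$ exceeds a suitable constant. Again (17) and (20) give (15). Thus (15) holds for $|\tau|\ge\tau_1$, for some fixed $\tau_1$.

*Case 3: $\tau_0\le|\tau|\le\tau_1$.* Put $X=p|\tau|-(1-\gamma)\tau$. Since $p<1-\gamma$, this number is bounded away from zero. Uniformly on the present range, another dominated Riemann sum gives
$$n^\beta\langle g^n,a^l\rangle=\Lambda e^{\gamma\tau}\int_{-\infty}^\infty(\gamma-p\,\mathrm{sgn}\,x)\,e^{-p|x|-p|x-\tau|}dx+o(1)=\frac{\Lambda\gamma}pe^{-\beta\tau}e^{-X}(1+X)+o(1).$$
Hence
$$n^\beta G(l,n)=\frac{\Lambda\gamma}pe^{-\beta\tau}\big(1-e^{-X}(1+X)\big)+o(1)\ge c.$$
By (17), the right side of (15) is $o(n^{-\beta})$. This completes the proof. □

The third lemma encodes such data in one block of nonnegative variables. Let $e_n$ denote the $n$-th unit vector.

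**Lemma 4.3.** *Let $\mathcal N$ be finite. Suppose that vectors $w^n,g^n$ and numbers $\Phi_n$ satisfy*
$$\Phi_l>\Phi_n+\langle g^n,w^l-w^n\rangle\quad\text{for distinct }l,n\in\mathcal N.\tag{21}$$
*For all small $\varepsilon>0$ there is a strictly convex quadratic $Q=Q_\varepsilon$ on $R^{\mathcal N}$ such that*
$$(\nabla Q(e_n))_l\ge\langle g^n,w^l\rangle\quad\text{for all }l,n,\text{ with equality if }l=n.\tag{22}$$
*As $\varepsilon\to0$, we have $Q(e_n)\to\Phi_n$ and $(e_l-e_n)'\nabla^2Q\,(e_l-e_n)\to0$.*

*Proof.* Put
$$\xi_n=\langle g^n,w^n\rangle-\Phi_n,\qquad s_n=1+\varepsilon\xi_n,\qquad t_n=\langle g^n,w^n\rangle-\xi_ns_n-\varepsilon,$$
and let
$$Q(\lambda)=\frac{(s'\lambda-1)^2}{2\varepsilon}+\frac\varepsilon2\|\lambda\|^2+t'\lambda.$$
Equality holds in (22) for $l=n$. For $l\ne n$, the left side is $\xi_ns_l+t_l$. It tends to $\xi_n+\Phi_l$, which exceeds $\langle g^n,w^l\rangle$ by (21). Finally, $Q(e_n)=t_n+\frac\varepsilon2(\xi_n^2+1)$, and the last expression in the lemma equals $\varepsilon(\xi_l-\xi_n)^2+2\varepsilon$. □

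*Proof of Theorem 4.1.* Let $n_1=n_0+2k+1$ and $\mathcal N=\{n_0,\dots,n_1,\infty\}$. Discard all components $j>\nu$, where $\nu\ge n_1$ is so large that the finitely many strict inequalities (15) on $\mathcal N$ survive. Put
$$w_j^n=a_j^n-g_j^n/\eta_j,\qquad \Phi_n=\theta_n-\tfrac12|g^n|_*^2.$$
Expanding the square turns (15) into (21). Let $Q$ be given by Lemma 4.3.

*The problem.* For $u\in R_+^\nu$ and $\lambda\in R_+^{\mathcal N}$, set
$$\Psi(u,\lambda)=\frac12\sum_j\eta_j\Big(u_j-\sum_{n\in\mathcal N}\lambda_nw_j^n\Big)^2+Q(\lambda).$$
By (22), $e_n$ is the unique nonnegative minimizer of $\Psi(a^n,\cdot)$, and $(0,e_\infty)$ minimizes $\Psi$. Take two copies of the variables, indexed by the parity $[n]$ of $n$, and let
$$\psi=\tfrac12\|u^{[0]}-u^{[1]}\|^2+\Psi(u^{[0]},\lambda^{[0]})+\Psi(u^{[1]},\lambda^{[1]}).$$
This is a strictly convex quadratic, whose constant term is immaterial. It is minimized when both copies equal $(0,e_\infty)$.

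Each component of $u^{[0]}$ or $u^{[1]}$ is a block, and each of $\lambda^{[0]},\lambda^{[1]}$ is a block. Color $u^{[n_0]}$ and $\lambda^{[n_0+1]}$ red, and the rest black. Then (A3) holds. Start from
$$u^{[n_0]}=a^{n_0},\qquad u^{[n_0+1]}=a^{n_0+1},\qquad \lambda^{[n_0]}=e_{n_0},\qquad \lambda^{[n_0+1]}=e_\infty.$$

*The trajectory.* Label the $2k$ half-sweeps by $n=n_0+2,\dots,n_1$. Half-sweep $n$ treats $u^{[n]}$ and $\lambda^{[n-1]}$. Suppose that just before it,
$$u^{[n]}=a^{n-2},\qquad u^{[n-1]}=a^{n-1},\qquad \lambda^{[n]}=e_{n-2},\tag{23}$$
and that $\lambda^{[n-1]}$ is a unit vector other than $e_{n-1}$. This is true at the start.

The subproblem for $\lambda^{[n-1]}$ has the solution $e_{n-1}$. Any factor above 1 would make a component negative, so the new value is $e_{n-1}$. By (13), the subproblem for $u_j^{[n]}$ has the solution
$$a_j^{n-2}+\frac{a_j^{n-1}-a_j^{n-2}-g_j^{n-2}}{1+\eta_j}=a_j^{n-2}+\chi(a_j^n-a_j^{n-2})>0.$$
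If $a_j^n\ge a_j^{n-2}$, the maximal rule uses $\omega^*$ and produces $a_j^n$. If $a_j^n<a_j^{n-2}$, the factor 1 produces $a_j^n$. So (23) propagates provided the factor 1 is forced in the second case. Since $a_j$ rises and then falls, the second case, once it occurs for a block, occurs at every later visit to that block.

*Forcing the factor 1.* Suppose that a block needs the factor 1 in the $R$-th half-sweep, counted from the start. For each such block and each such $R$, introduce new variables $s_1,\dots,s_R$, all initially zero, subject to
$$s_1,\dots,s_{R-1}\ge0,\qquad 3^{-R}-s_R\ge0.$$
The last variable enters (1) as $3^{-R}-s_R$. Add to $\psi$ the strictly convex function
$$\varepsilon\Big(\frac12\sum_{i=1}^Rs_i^2-\frac13\sum_{i=1}^{R-1}s_is_{i+1}-s_1\Big).$$
Give $s_i$ the color treated in the $i$-th half-sweep. Put $s_R$ into the given block, and make each other $s_i$ a block by itself. Then (A3) still holds, and the new variables affect the old ones only through the choice of factors.

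By induction, $s_i$ is at rest before the $i$-th half-sweep, and in that half-sweep its unconstrained minimizer is at least $3^{1-i}$. For $i<R$ its new value is at least as large. Hence $s_R$ places no restriction on the factor before the $R$-th half-sweep. In that half-sweep its subproblem moves $3^{-R}-s_R$ from a positive value to zero, which forces the factor 1. Its later behavior is irrelevant, because the factor 1 is forced at all later visits as well. Thus the maximal rule generates (23).

*The estimates.* As $\varepsilon\to0$, the variables $s_i$ and the Hessian of $Q$ contribute arbitrarily little to $\|y^0-y^*\|_D^2$. So, for small $\varepsilon$,
$$\|y^0-y^*\|_D^2\le2\|a^{n_0}\|^2+2\|a^{n_0+1}\|^2+\big(2\|a^{n_0}\|^2+2|g^{n_0}|_*^2\big)+1\le C,$$
independently of $k$ and $\nu$. After $k$ sweeps, (16) gives
$$\|y^k-y^*\|_D^2\ge\|a^{n_1}\|^2\ge cn_1^{1-\beta}.$$
The three original summands of $\psi$ and each of the added functions are minimized at $y^*$. Therefore
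$$\psi(y^k)-\psi(y^*)\ge\Psi(a^{n_1-1},e_{n_1-1})-\Psi(0,e_\infty).$$
As $\varepsilon\to0$, the right side tends to $\theta_{n_1-1}\ge cn_1^{-\beta}$. Since $k\le n_1\le Ck$, the theorem follows on fixing a small $\varepsilon$. □

## 5. An extension

Truncation acts through the changing matrix $H$, and the same loss occurs in a simpler method. Let $\Phi$ be a closed proper convex function on $R^N$ with a minimizer $x^*$. Consider the variable metric proximal point method
$$x^{k+1}=\arg\min_x\big\{\Phi(x)+\tfrac12(x-x^k)'H_k(x-x^k)\big\},\tag{24}$$
where each $H_k$ is symmetric with eigenvalues in $[1/\kappa,1]$. The usual analyses restrict the variation of the metrics [3] or involve the radius of a level set [11]. We do neither.

**Theorem 5.1.** *Let $\kappa>1$ and $\beta=2\sqrt\kappa/(1+\kappa)$. There are $C,c>0$, depending only on $\kappa$, for which the following hold.*

(a) *Every sequence (24) satisfies, for $k\ge1$,*
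$$\Phi(x^k)-\Phi(x^*)\le Ck^{-\beta}\|x^0-x^*\|^2,\qquad \|x^k-x^*\|^2\le Ck^{1-\beta}\|x^0-x^*\|^2.$$

(b) *For every $k\ge1$ there exist a dimension $N$, a polyhedral $\Phi$ with a minimizer $x^*$, a point $x^0\ne x^*$ and diagonal matrices $H_0,\dots,H_{k-1}$ with entries $1/\kappa$ or $1$ on the diagonal, such that*
$$\Phi(x^k)-\Phi(x^*)\ge ck^{-\beta}\|x^0-x^*\|^2,\qquad \mathrm{dist}(x^k,\arg\min\Phi)^2\ge ck^{1-\beta}\|x^0-x^*\|^2.$$

*Proof.* Put $z_k=x^k-x^*$ and $E_k=\Phi(x^k)-\Phi(x^*)$. Since $-H_kd_k\in\partial\Phi(x^{k+1})$, conditions (1°) and (2°) of Lemma 3.1 hold with $\pi_k=0$. The same inclusion gives $E_{k+1}+r_{k+1}^2/\kappa\le r_{k+1}r_k$, which implies (3°). This proves (a).

For (b), take $\omega^*=2\kappa/(1+\kappa)$ in Section 4, so that the two definitions of $\beta$ agree. Keep $a^n$, but define $g_j^n=-\phi(a_j^n-a_j^{n-1})$. The proof of Lemma 4.1 applies with $s_n=a_j^n-a_j^{n-1}$. The last two terms of (14) are absent, and the times $n+1,n+2$ become $n-\frac12,n+\frac12$. The proof of Lemma 4.2 uses no property of $g^n$ beyond Lemma 4.1, so (15) and (17) hold again.

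Pass to finitely many components as before, and put
$$\Phi(x)=\max_{n\in\mathcal N}\{\theta_n+\langle g^n,x-a^n\rangle\}.$$
By (15), $\Phi(a^n)=\theta_n$ and $g^n\in\partial\Phi(a^n)$. In particular, $x^*=0$ is a minimizer with value zero. Also $-g^n=H(a^n-a^{n-1})$ for a diagonal $H$ of the required kind. Hence $x^i=a^{n_0+i}$ obeys (24). For $n=n_0+k$ the objective error is $\theta_n\ge cn^{-\beta}$. By the subgradient inequality, the distance from $a^n$ to any minimizer is at least $\theta_n/\|g^n\|\ge cn^{(1-\beta)/2}$. □

## 6. Concluding Remarks

On red-black problems, overrelaxation by itself leaves the exponent equal to 1, as the projected sweep shows. The loss comes from truncation, which lets the effective metric change from block to block and from sweep to sweep. It can be avoided by placing $\omega^*$ inside the subproblems, which keeps their size and sparsity.

Our lower bounds concern the worst case over all dimensions. They do not conflict with eventual linear convergence on a fixed problem. In the examples, both the number of blocks and the size of the largest block grow with $k$. We have not determined the exponent when either is bounded, nor for the four-block transportation problems that motivated [5].
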